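# Exact Upper Mutual Information for the Product Imprecise Dirichlet Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The product Imprecise Dirichlet Model (IDM) for a contingency table consists of the Dirichlet priors of strength $s$ whose mean makes rows and columns independent. We ask whether its upper expected mutual information is attained by a prior concentrated on one cell. This holds for all tables without empty rows or columns if and only if $s\le s^*\doteq6.34$, where $s^*$ is the positive root of $(s+2)[\psi(s+1)-\psi(1)]=\pi^2s/3$. For the customary $s\in[1,2]$, an exact formula therefore replaces the known conservative approximations, at every sample size. We extend the formula to many variables, bound sharply how far the product and the full IDM can differ, and show that computing the lower expected mutual information of the product IDM is NP-hard.

## 1 Introduction

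Walley's IDM [Wal96] describes ignorance about the chances of a categorical variable by all Dirichlet priors of a fixed strength $s$. Their mean $\boldsymbol t$ ranges over the probability simplex $\Delta$. For cross-classified data, Hutter [Hut09, Sec. 7] proposed to keep only the outer products $\boldsymbol t=\boldsymbol v\otimes\boldsymbol w$. This *product IDM* is still invariant under grouping of rows and columns, and its parameter set $\Delta_\otimes$ contains all vertices of $\Delta$. Under a Lipschitz condition, he showed that vertices are optimal in both models up to $O(\sigma^2)$, where $\sigma=s/(n+s)$ and $n$ is the sample size.

His main application is the expected mutual information. We ask whether, in the product IDM, a vertex maximizes it *exactly*. The answer depends on $s$, with a sharp threshold well above the values used in practice. In the full IDM the corresponding statement fails for every $s$.

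To our knowledge, the best previous results for this quantity in either model are the conservative approximations of [ZH05, Hut09]. Exact upper values are known for the expected entropy [Hut09] and for the entropy over 2-monotone credal sets [VDP26], both of which are concave problems on convex sets. Cano, Gómez-Olmedo and Moral [CGM07] restrict an IDM for credal networks to its extreme priors as a modelling decision. In our problem such a restriction loses nothing, although neither the function nor its domain is convex.

Section 2 fixes notation. Section 3 derives the threshold and states the main theorem, which is proved in Section 4. Section 5 treats more than two variables. Section 6 compares the product with the full IDM. Section 7 concerns the lower end of the robust interval, and Section 8 concludes. Appendix A proves the properties (A1)–(A4) of the $\psi$ function that we need.

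## 2 The Product IDM

**Expected mutual information.** Let $(n_{ij})$ be a $d_1\times d_2$ table of non-negative integers, $d_1,d_2\ge2$, with row totals $r_i$, column totals $c_j$ and sum $n$. A *line* is a row or a column. A cell or line is *empty* if its count is zero, and *occupied* otherwise. Put
$$H_x:=\psi(x+1)-\psi(1)=\sum_{\ell\ge1}\Big(\frac1\ell-\frac1{\ell+x}\Big),\qquad g(x):=xH_x,\qquad \phi:=g''.$$
For integer $x$, $H_x$ is the harmonic number. The function $\phi$ is positive and decreasing (A1).

The posterior is Dirichlet with parameters $a_{ij}=n_{ij}+st_{ij}$. Its expected mutual information is [WW95, Hut09]
$$I(\boldsymbol t)=H_{n+s}+\frac1{n+s}\Big[\sum_{ij}g(a_{ij})-\sum_ig(a_{i+})-\sum_jg(a_{+j})\Big],$$
where $+$ denotes summation over an index. As in [Hut09], we use this formula on the closed simplex. We write $\overline I_\otimes$ and $\underline I_\otimes$ for the maximum and minimum over $\Delta_\otimes$, $\overline I$ for the maximum over $\Delta$, and $I_{ij}$ for the value at the vertex $t_{ij}=1$.

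**Comparison with the vertices.** Define
$$A_a(x):=\frac{g(a+x)-g(a)}x,\qquad L_a(v):=A_a(s)-A_a(sv)\quad(0\le v\le1),$$
with $A_a(0)=g'(a)$. Then $A_a(x)\ge0$ increases in both arguments, and
$$I(\boldsymbol t)=C+\sigma\sum_{ij}t_{ij}\big[A_{n_{ij}}(st_{ij})-A_{r_i}(st_{i+})-A_{c_j}(st_{+j})\big],\tag1$$
where $C$ is the value of the formula for $I$ at $\boldsymbol t=\boldsymbol 0$. Hence
$$\sum_{ij}t_{ij}I_{ij}-I(\boldsymbol t)=\sigma\sum_{ij}t_{ij}\big[L_{n_{ij}}(t_{ij})-L_{r_i}(t_{i+})-L_{c_j}(t_{+j})\big].\tag2$$

**An integral representation.** For a function $f$ of $y\in[0,s]$, let
$$\langle f\rangle_v:=\int_{sv}^s\int_0^1\tau f(\tau x)\,d\tau\,dx .$$
This is a positive linear functional. From $A_a'(x)=\int_0^1\tau\phi(a+\tau x)\,d\tau$ we get, for $0\le q\le 1$,
$$L_a(vq)-L_a(q)=\langle q\,\phi(a+qy)\rangle_v,\qquad L_a(v)=\langle\phi(a+y)\rangle_v.\tag3$$
In particular, $L_a(v)\ge0$ decreases in both arguments. If $s\le7$ and $p\ge0$ is non-increasing on $[0,\infty)$, then
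$$\langle(5-y)p(y)\rangle_v\ \ge\ p(5)\langle5-y\rangle_v=p(5)\int_{sv}^s\Big(\frac52-\frac x3\Big)dx\ \ge\ 0.\tag4$$
Finally, $A_0(x)=H_x$ and $A_1(x)=H_x+H_x/x$. With $D:=L_0-L_1$ this gives
$$L_0(v)=\sum_{\ell\ge1}\frac{s(1-v)}{(\ell+s)(\ell+sv)},\qquad D(v)=\sum_{\ell\ge1}\frac{s(1-v)}{\ell(\ell+s)(\ell+sv)}.\tag5$$

## 3 Exact Upper Expected Mutual Information

**Why convexity does not suffice.** For the mutual information of the posterior mean, the question is easy. Fixing $\boldsymbol v$ fixes the row marginal, and mutual information is convex when one marginal is fixed. So first $\boldsymbol w$ and then $\boldsymbol v$ can be moved to a vertex.

For the expected mutual information this argument fails for every $s$. At fixed $\boldsymbol v$, the Hessian in $\boldsymbol w$ is diagonal, with entries proportional to $\sum_iv_i^2\phi(a_{ij})-\phi(a_{+j})$. For the $d\times d$ identity table and uniform $\boldsymbol v$, these are at most $\phi(0)/d-\phi(1+s)$. Thus $I$ is strictly concave in $\boldsymbol w$ for large $d$.

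**The critical tables.** Spreading the prior should be most profitable on a large empty block whose lines are barely occupied. Index rows and columns by $0,\dots,d$. Let $n_{i0}=n_{0i}=1$ for $i\ge1$, and let all other counts be zero.

At a vertex in row or column $0$, the bracket in (1) is at most $A_1(s)-A_d(s)$, which tends to $-\infty$. At every other vertex it is $A_0(s)-2A_1(s)$, so these are the best vertices for large $d$. For the uniform $\boldsymbol t$ on $\{1,\dots,d\}^2$, the right-hand side of (2), divided by $\sigma$, is
$$L_0(d^{-2})-2L_1(d^{-1})\ \longrightarrow\ L_0(0)-2L_1(0)=\frac{\pi^2}3-\frac{s+2}sH_s=:sK(s).\tag6$$
So all vertices are beaten if $K(s)<0$ and $d$ is large. By (5),
$$K(s)=\sum_{\ell\ge1}\frac{2-\ell}{\ell^2(\ell+s)},\qquad (1+s)K(s)=1-\sum_{\ell\ge3}\frac{\ell-2}{\ell^2}\cdot\frac{1+s}{\ell+s}.$$
The last expression is strictly decreasing. Inserting $H_6=\frac{49}{20}$ and $H_7=\frac{363}{140}$ in (6) gives $K(6)>0>K(7)$. Hence $K$ changes sign exactly once, at some $s^*\in(6,7)$. Numerically, $s^*\doteq6.34$. Our main result is that no table without empty lines fails earlier.

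**Theorem 1 (Exact upper expected mutual information).** *Let $0<s\le s^*$, and let the table have no empty line. Then*
$$I(\boldsymbol v\otimes\boldsymbol w)\le\sum_{ij}v_iw_jI_{ij}\tag7$$
*for all probability vectors $\boldsymbol v,\boldsymbol w$. Consequently $\overline I_\otimes=I_{ij}$ for any cell maximizing $A_{n_{ij}}(s)-A_{r_i}(s)-A_{c_j}(s)$. For every $s>s^*$ there is a table without empty lines for which $\overline I_\otimes>\max_{ij}I_{ij}$.*

One pass through the table thus yields $\overline I_\otimes$. For $s=1$ we have $A_a(1)=H_a+1$, so the rule is to add one observation to a cell maximizing $H_{n_{ij}}-H_{r_i}-H_{c_j}$.

**Empty lines.** Empty cells are allowed, but the condition on lines cannot be dropped for any $s$. Suppose two rows and two columns are empty. Their four common cells are best vertices, since no vertex has a bracket in (1) above $-A_0(s)$. The uniform $\boldsymbol t$ on these cells is strictly better, because $L_0(\frac14)<2L_0(\frac12)$ by (A4).

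**Example 2 (Exact versus conservative value).** Take $s=1$ and the table $\binom{3\ 1}{0\ 2}$. The scores $H_{n_{ij}}-H_{r_i}-H_{c_j}$ are $-\frac1{12}\binom{25\ 35}{40\ 22}$, so cell $(2,2)$ is optimal and
$$\overline I_\otimes=H_7+\tfrac17[g(1)-2g(4)]=\tfrac{149}{420}\doteq0.3548 .$$
The conservative bound of [Hut09, Sec. 6] is $C+\sigma\max_{ij}[g'(n_{ij}+s)-g'(r_i)-g'(c_j)]\doteq0.4324$. $\diamondsuit$

## 4 Sharing Cells between Rows and Columns

We split each cell term $L_{n_{ij}}(v_iw_j)$ of (2) between its row and its column. We then show that the shares received by a line cover its own negative term. Empty cells receive a symmetric split. For occupied cells, the split has to favour lines with only one observation. Throughout, $s\le7$ and $0<v,w<1$.

**Empty cells.** For $m\ge2$ let $Z_m(v):=\frac1mL_0(v^m)$, and let $Z:=Z_2$. The case $m>2$ is needed in Section 5.

**Lemma 3 (Shares of empty cells).**

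*(a) $L_0(v_1\cdots v_m)\ge Z_m(v_1)+\dots+Z_m(v_m)$.*

*(b) $Z_m(v)\ge\log\frac{r+s}{r+sv}$ if $(1+s/r)^m\le1+\frac32s$. For $m=2$ the bound holds for all $r\ge3$, and also for $r=2$ if $v\ge\frac18$.*

*(c) If $s\le s^*$, then $L_1(v)\le(1+7v)D(v)$ and $Z(v)\ge L_1(v)+vD(v)$.*

**Proof.** (a) This is Jensen's inequality for the convex function in (A4).

(b) By (A3), $Z_m(v)\ge\frac1m\log\frac{s+2/3}{sv^m+2/3}$. So it suffices that
$$r+sv-(r+s)\Big(\frac{sv^m+2/3}{s+2/3}\Big)^{1/m}\ge0 .$$
The left side is concave in $v$ and vanishes at $v=1$, so only the left endpoint needs checking. At $v=0$ we get the stated condition. For $m=2$ and $r\ge3$ it holds whenever $s\le\frac{15}2$. For $m=r=2$ and $v=\frac18$ we use
$$(2+\tfrac s8)^2(s+\tfrac23)-(2+s)^2(\tfrac s{64}+\tfrac23)=\tfrac1{96}s(154-21s)\ge0 .$$

(c) By (6), $K(s)\ge0$ means $L_1(0)\le D(0)$. Termwise comparison in (5) gives
$$L_1(v)\le(1-v)L_1(0)\le(1-v)D(0)\le(1+sv)D(v).$$
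For the second claim put $x=sv$ and $b_\ell:=\frac{1+v}{\ell+xv}+\frac{\ell-2}{\ell^2}$. By (5),
$$\begin{aligned}Z(v)-L_1(v)-vD(v)&=\frac{s(1-v)^2}2\sum_{\ell\ge1}\frac1{(\ell+s)(\ell+x)}\Big[\frac{x-\ell}{\ell+xv}+\frac2\ell\Big]\\&=\frac{s(1-v)^2}2\Big[K(s)+x\sum_{\ell\ge1}\frac{b_\ell}{(\ell+s)(\ell+x)}\Big].\end{aligned}$$
If $x\le1$, all $b_\ell$ are non-negative. Let $x>1$. The fraction $\frac{1+v}{\ell+xv}$ lies between $\frac1\ell$ and $\frac2{\ell+x}$. Hence $b_1\ge-\frac{x-1}{x+1}$, and
$$b_\ell\ge\min\Big\{\frac{2(\ell-1)}{\ell^2},\frac2{\ell+x}\Big\}\ge\frac2{\ell+x+1}\qquad(\ell\ge2).$$
Now use $\frac{1+s}{\ell+s}\ge\frac{1+x}{\ell+x}$ and $\frac2{z^2(z+1)}\ge\frac1{z^2}-\frac1{(z+1)^2}$ to obtain
$$(1+s)(1+x)\sum_{\ell\ge1}\frac{b_\ell}{(\ell+s)(\ell+x)}\ \ge\ -\frac{x-1}{x+1}+\frac{(x+1)^2}{(x+2)^2}\ >\ 0 .\qquad\blacksquare$$

**Occupied cells.** Consider a cell with count $k\ge1$ in a line of prior weight $v$. Let $w$ be the weight of the crossing line, and let $\theta\in[0,1]$ be a splitting parameter. With $\varepsilon=\varepsilon(k+y)\in[0,\frac16]$ from (A2), define the following functions of $y$:
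$$U:=\frac1{\phi(k+y)}=k+y+\frac\varepsilon{k+y},\qquad V:=k+\frac\varepsilon k,\qquad T:=wU+(1-w)V,$$
$$S:=\frac wU-\frac{\theta w(1-w)V}{UT}.\tag8$$
The functions $U,V,T$ are non-decreasing, and $\frac k{k+y}\le\frac VU\le1$. We will also use (8) in the form
$$\frac1U-S=(1-w)\Big[\frac1U+\frac{\theta wV}{UT}\Big].\tag9$$

**Lemma 4 (Shares of occupied cells).** *If $q$ is a random variable in $[w,1]$ with $E[q]=\theta w+1-\theta$, then $w\,E[L_k(vq)-L_k(q)]\ge\langle S\rangle_v$.*

**Proof.** Since $\varepsilon(\cdot)$ is non-decreasing and $a\mapsto a+\varepsilon/a$ is convex,
$$\frac1{\phi(k+qy)}\le k+qy+\frac{\varepsilon}{k+qy}\le qU+(1-q)V .$$
So $q\phi(k+qy)\ge f(q):=q/(qU+(1-q)V)$. As $U\ge V$, the function $f$ is concave. Therefore $E f(q)\ge\theta f(w)+(1-\theta)f(1)=S/w$. Now apply (3). $\blacksquare$

**Covering a line.** Let a line have weight $v$ and total $r$. Let its occupied cells have parameters $(k_j,w_j,\theta_j)$, so that $\sum_jk_j=r$ and $\omega:=\sum_jw_j\le1$. We call the line *covered* if
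$$\sum_j\langle S_j\rangle_v+(1-\omega)Z(v)\ge L_r(v).\tag{10}$$
The next lemma, together with Lemma 3(b), handles all but the smallest totals.

**Lemma 5 (Lines with several observations).** *If $r\ge2$ and $\theta_j\le1/(1+w_j)$ for all $j$, then*
$$\sum_j\langle S_j\rangle_v+(1-\omega)\log\frac{r+s}{r+sv}\ge L_r(v).$$

**Proof.** Put $R=r+y$ and $\lambda=(R+r)/R^2$. Since $\int_0^1\tau\lambda(\tau x)\,d\tau=1/(r+x)$, the logarithm equals $\langle\lambda\rangle_v$.

Suppose first that there is one occupied cell, so $k=r$. Then $U\ge R$ and $V\le\frac76r$. Since $R\le6r$,
$$(1+w)T\ge(1+w)(r+wy)\ge r+wR\ge\tfrac76wR .$$
Hence $\theta wV/T\le r/R$. The bracket in (9) is therefore at most $\lambda$, which proves the claim.

Otherwise every occupied cell has $k\le r-1$. We show for each of them that
$$\langle S-\lambda w+k/R^2\rangle_v\ge0.\tag{11}$$
Summing (11) proves the lemma, because $\lambda-r/R^2=1/R\ge\phi(R)$.

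Put $a=k+wy$, $\beta=\frac{1-w}{1+w}$ and $\eta=\frac{\beta k}{k+y}$. The bound on $\theta$ gives $S\ge\frac{w^2}T(1+\beta\frac VU)\ge\frac{w^2}T(1+\eta)$. Completing a square gives $\lambda w-\frac k{R^2}=\frac{w^2}a-\frac{(wr-k)^2}{aR^2}$. Thus
$$S-\lambda w+\frac k{R^2}\ \ge\ \frac{w^2(a\eta-e)}{aT}+\frac{(wr-k)^2}{aR^2},\qquad e:=T-a\le\frac16\Big(\frac w{k+y}+\frac{1-w}k\Big).\tag{12}$$

*Case $w\le\frac57$.* The product $a\eta$ increases with $k$, and the bound on $e$ decreases. Comparing with $k=1$,
$$6(1+y)(a\eta-e)\ge6\beta(1+wy)-1-(1-w)y .$$
The right side is affine in $y$. It equals $6\beta-1\ge0$ at $y=0$, and $w(23-25w)/(1+w)\ge0$ at $y=5$. So it is at least $\frac15(6\beta-1)(5-y)$ for all $y\ge0$. Since $(1+y)aT$ is increasing, (11) follows from (12) and (4).

*Case $w>\frac57$.* We show that the right side of (12) is non-negative for every $y$. Put $z=(1-w)k$. From $a\ge w(k+y)$ we get $a\eta\ge\frac5{12}z$. Hence
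$$e-a\eta\le\frac w{6(k+y)}-\frac z4\le\frac1{k+y}\Big(\frac w6-\frac z4\Big).$$
We may therefore assume $z<\frac23w$. Using $T\ge w(k+y)$,
$$\frac{w^2(e-a\eta)}T\le\frac{\frac23w^2-wz}{4(k+y)^2}\le\frac{(w-z)^2}{4(k+y)^2}\le\Big(\frac{w(k+1)-k}{k+1+y}\Big)^2\le\frac{(wr-k)^2}{R^2}.$$
The second step is $\frac13w^2-wz+z^2\ge0$. The last holds because $(wr-k)/(r+y)$ increases in $r$ and is positive at $r=k+1$. $\blacksquare$

**Lines with one or two observations.** The splitting parameter that a line with one observation can afford is
$$\Theta(v,w):=v\Big(1+\frac{1-w}{w(1+7v)}\Big)=\frac{v(1+7vw)}{w(1+7v)}.$$
By the Cauchy–Schwarz inequality, with $z=v+w$,
$$\Theta(v,w)+\Theta(w,v)\ge\Big(\frac1{vw}+7\Big)\frac{z^2}{2+7z}\ge\frac{4+7z^2}{2+7z}>1.\tag{13}$$

**Lemma 6 (Lines with few observations).** *Let $s\le s^*$. A line is covered in each of the following cases.*

*(a) $r=1$ and $\theta\le\Theta(v,w)$.*

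*(b) $r=2$, one cell is occupied, and $\theta\le\frac12$.*

*(c) $r=2$, two cells are occupied, and $\theta_j\le\max\{\frac12,\frac1{1+7w_j}\}$ for both.*

**Proof.** (a) By (9) and Lemma 3(c), it suffices to show $\theta\langle\frac{wV}{UT}\rangle_v\le vD(v)$. Put $f=V/U^2$ and $h=w/((1-w)U)$. Then
$$\frac{wV}{UT}=\Big(\frac1f+\frac1h\Big)^{-1}=\min_\xi\,[\xi^2f+(1-\xi)^2h].$$
Exchanging minimum and integral gives $\langle\frac{wV}{UT}\rangle_v\le(1/\langle f\rangle_v+1/\langle h\rangle_v)^{-1}$.

By (A1) and $f\le\frac7{6(1+y)^2}$, we have $\phi(y)-\phi(1+y)-f\ge\frac{5-y}{6(1+y)^3}$. So $\langle f\rangle_v\le D(v)$ by (4). By Lemma 3(c), $\langle h\rangle_v\le\frac{w(1+7v)}{1-w}D(v)$. Together these give $\langle\frac{wV}{UT}\rangle_v\le vD(v)/\Theta(v,w)$.

(b) Put $z=1+y\in[1,8]$. Since $T\ge wU$, $U\ge z+1$ and $V\le\frac{25}{12}$, the bracket in (9) is at most
$$\frac1{z+1}+\frac{25}{24(z+1)^2}\le\frac z{z^2+1/6}\le\phi(z).$$
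The first inequality is equivalent to $6z^2-120z+49\le0$, which holds on $[1,8]$. Now use $\langle\phi(1+y)\rangle_v=L_1(v)\le Z(v)$.

(c) Since $Z\ge L_1$, it suffices that for each of the two cells the subtracted term in (8) is at most $\frac12[\phi(1+y)-\phi(2+y)]$. By (A2),
$$\frac1{\phi(2+y)}-U\ge1-\frac{\varepsilon(1+y)}{(1+y)(2+y)}\ge\frac{11}{12},\qquad\text{so}\qquad\phi(1+y)-\phi(2+y)\ge\frac1{U(1+\frac{12}{11}U)}.$$
As $V\le\frac76$, it is therefore enough to show
$$Q:=\frac{6U}{7(1-w)}+\frac1w\ \ge\ 2\theta\Big(1+\frac{12}{11}U\Big).$$
We have $U<9$, so $\sqrt U\ge U/3$. For $\theta\le\frac12$, use
$$Q\ge\big(1+\sqrt{6U/7}\big)^2\ge1+\sqrt U+\tfrac67U\ge1+\tfrac{25}{21}U\ge1+\tfrac{12}{11}U .$$
For $\theta\le1/(1+7w)$, use
$$(1+7w)Q\ge7+\tfrac67U+6Uw+\tfrac1w\ge7+\tfrac67U+4\sqrt U\ge7+\tfrac{46}{21}U\ge2+\tfrac{24}{11}U .\qquad\blacksquare$$

**Proof of Theorem 1.** The case $s>s^*$ was settled in Section 3. For (7) we may assume by continuity that all $v_i,w_j\in(0,1)$. To each occupied cell we assign a row parameter $\theta$ and a column parameter $\theta'=1-\theta$, as follows.

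| | $c_j=1$ | $c_j\ge2$ |
|---|---|---|
| $r_i=1$ | $\theta\le\Theta(v_i,w_j)$ and $\theta'\le\Theta(w_j,v_i)$ | $\theta=\min\{\frac12,\Theta(v_i,w_j)\}$ |
| $r_i\ge2$ | $\theta'=\min\{\frac12,\Theta(w_j,v_i)\}$ | $\theta=\frac12$ |

The upper left choice is possible by (13). Each cell term splits as
$$L_k(vw)=\big[(1-\theta)L_k(v)+\theta(L_k(vw)-L_k(w))\big]+\big[(1-\theta')L_k(w)+\theta'(L_k(vw)-L_k(v))\big].$$
Lemma 4, with $q=w$ with probability $\theta$ and $q=1$ otherwise, bounds $w$ times the first bracket from below by $\langle S\rangle_v$. The second bracket is symmetric. Empty cells are split by Lemma 3(a).

So $\sum_{ij}v_iw_jL_{n_{ij}}(v_iw_j)$ is at least the sum, over all lines, of the weight of the line times the left side of (10). By (2) it remains to show that every line is covered. By symmetry, consider a row.

If $r_i=1$, Lemma 6(a) applies. If $r_i\ge2$, each of its occupied cells has
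$$\theta\le\max\{\tfrac12,1-\Theta(w_j,v_i)\}\le\max\{\tfrac12,1-w_j\}\le\frac1{1+w_j}.$$
So Lemmas 5 and 3(b) cover the row, unless $r_i=2$ and $v_i<\frac18$. In that case $1-\Theta(w_j,v_i)\le1/(1+7w_j)$, and Lemma 6(c) applies if two cells are occupied. If only one is, then $c_j\ge2$ and $\theta=\frac12$, so Lemma 6(b) applies. $\blacksquare$

## 5 Products of Many Spaces

For $m$ variables, the product IDM has $\boldsymbol t=\boldsymbol v^1\otimes\dots\otimes\boldsymbol v^m$. In this section $I$ denotes the expected multi-information, that is, the expectation of the sum of the $m$ marginal entropies minus the joint entropy. Equations (1) and (2) remain valid with one negative term per variable. The table has exponentially many cells, but a number of observations per *category* that is linear in $m$ already suffices for exactness.

**Theorem 7 (Exact upper expected multi-information).** *Let $m\ge2$ and $\rho\ge1$ be integers.*

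*(a) Let $s\le7$ and $(1+s/\rho)^m\le1+\frac32s$. If every category of every variable has been observed at least $\rho$ times, then $\overline I_\otimes$ is attained at a vertex.*

*(b) If $\rho+s+1\le ms/(2H_s)$, there is a table with at least $\rho$ observations in every category for which no vertex attains $\overline I_\otimes$.*

**Proof.** (a) The hypothesis forces $\rho\ge2$. We may discard variables with a single category and assume that all weights lie in $(0,1)$. A line is now the slice on which one variable has a given category.

Take an occupied cell with count $k$ and category weights $v_1,\dots,v_m$. We split it by Shapley's random-order rule [Sha53]. Order the variables uniformly at random, and let $q_l$ be the product of the weights preceding variable $l$. Telescoping gives
$$L_k(v_1\cdots v_m)=\sum_lE[L_k(v_lq_l)-L_k(q_l)].$$
Let $w$ be the product of all weights other than $v_l$. Then $q_l\in[w,1]$ and $E[\log q_l]=\frac12\log w$. Hence $E[q_l]\ge\sqrt w\ge\frac{2w}{1+w}$, so Lemma 4 applies with some $\theta\le1/(1+w)$.

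Split the empty cells by Lemma 3(a). Within a slice the weights $w$ sum to one. Lemmas 5 and 3(b) therefore give (10), with $Z_m$ in place of $Z$, for every slice. So (2) is non-negative.

(b) On $\{0,\dots,d\}^m$, give count $\rho$ to the cells with exactly one non-zero coordinate, and count zero to all others. As in Section 3, for large $d$ the best vertices are those of $\{1,\dots,d\}^m$. For the uniform $\boldsymbol t$ on this block, (2) divided by $\sigma$ tends to $H_s-mL_\rho(0)$. This is negative, because (3) and (A2) give $L_\rho(0)\ge\frac s2\phi(\rho+s)>\frac s{2(\rho+s+1)}$. $\blacksquare$

For $s=1$, it is thus sufficient to have $1.1m$ observations per category, while $m/2-2$ are not sufficient.

The best vertex is easy to find. By (1), the cell formed by the rarest category of each variable is at least as good as every empty cell. Only this cell and the observed cells need to be compared, which takes $O(mn)$ operations.

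## 6 Product versus Full IDM

Theorem 1 lets us determine how much precision the product IDM can gain at the upper end.

**Theorem 8 (Sharp gain of the product IDM).** *For every $s>0$ and every two-way table without empty lines,*
$$0\ \le\ \overline I-\overline I_\otimes\ \le\ \overline I-\max_{ij}I_{ij}\ \le\ \sigma\Big[\frac{s+1}sH_s-\frac{\pi^2}6\Big].$$
*For $s\le s^*$, the constant in brackets is the supremum of $(\overline I-\overline I_\otimes)/\sigma$ over these tables.*

**Proof.** The constant is $L_1(0)$. By monotonicity, $L_{n_{ij}}(t_{ij})\ge L_{r_i}(t_{i+})$ and $L_{c_j}(t_{+j})\le L_1(0)$ for all $\boldsymbol t\in\Delta$. So (2) is at least $-\sigma L_1(0)$, which gives the bound.

For sharpness take the diagonal table with $d$ entries equal to $1$ and one entry $M\ge1$. By (1), $\max_{ij}I_{ij}=C-\sigma A_1(s)$, and for $s\le s^*$ this is $\overline I_\otimes$ by Theorem 1. The uniform $\boldsymbol t$ on the first $d$ diagonal cells has $I(\boldsymbol t)=C-\sigma A_1(s/d)$. The difference is $\sigma L_1(1/d)$. Let $d\to\infty$. $\blacksquare$

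Taking $d=2$ shows that vertices are not always optimal in the full IDM, whatever $s$ is. For $s=1$ these $3\times3$ tables satisfy
$$\overline I-\overline I_\otimes\ge(6\log2-4)\,\sigma\doteq0.159\,\sigma\qquad\text{for every }n\ge3 .$$
So the $O(\sigma^2)$ agreement of the two models in [Hut09, Sec. 7] is not uniform over tables for the mutual information. That result requires a Lipschitz constant independent of the counts. Contrary to a remark in [Hut09, Sec. 4], the expected entropy has none: its curvature in the posterior mean of a cell is $-(n+s)\phi(a_{ij})$, which is unbounded on sparse tables.

## 7 The Lower Expected Mutual Information

To make $I$ small when all margins are large and equal, the prior should be spread over as many empty cells as possible. A product prior can only spread over a rectangle. This leads to the maximum edge biclique problem: given a bipartite graph, find the largest number $b$ of edges in a complete bipartite subgraph. Computing $b$ is NP-hard [Pee03]. Bruno and Vaccaro [BV26] use the same problem to prove hardness of Wyner's common information.

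**Theorem 9 (Hardness of the lower value).** *Fix rational $s,\delta>0$. Computing $\underline I_\otimes$ within $\sigma^{1+\delta}$ is NP-hard, even for tables without empty lines and with counts written in unary.*

**Proof.** Let the graph have $p$ vertices on each side, with $p$ large and $1\le b\le p^2$. Replace each vertex by $B=p^4$ copies, which gives $d=p^5$ rows and columns. Give a cell count $0$ if it comes from an edge, and count $1$ otherwise.

Let $M=d^J$ for a fixed integer $J\ge\max\{3,3/\delta\}$. Add a border row and a border column that bring all other line totals to $M$, and put $M$ in the corner. The sample size is polynomial in $p$. Define $F(\boldsymbol t):=(I(\boldsymbol t)-C)/\sigma+2g'(M)$. By (1), $F=\sum_{ij}t_{ij}f_{ij}$, where $f_{ij}$ is the bracket in (1) plus $2g'(M)$.

Since $g'(a)=\log a+O(1)$, border cells have $f_{ij}\ge\log M-2\log d-O(1)\ge1$. Since $\phi(a)\le1/a$, all other cells have $0\le A_{n_{ij}}(st_{ij})-f_{ij}\le s/M$. Also $A_1\ge g'(1)>1$. Writing $\xi$ for the weight that $\boldsymbol t$ puts on occupied cells, we get
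$$F(\boldsymbol t)\ge\xi+\frac1s\sum_{n_{ij}=0}g(st_{ij})-\frac sM.\tag{14}$$

The uniform prior mean on the copies of a largest biclique has $F\le H_{s/(bB^2)}\le\kappa/b$, where $\kappa=\pi^2s/(6B^2)$. So a minimizer in $\Delta_\otimes$ has $\xi=O(B^{-2})$.

For this minimizer, the graph vertices whose copies have total weight above $\sqrt\xi$ span a biclique, since a missing edge between two of them would carry weight above $\xi$. The corresponding rectangle has at most $bB^2$ cells. Its weight is $\mu\ge1-2\xi-2p\sqrt\xi=1-O(p^{-3})$. Convexity of $g$ and (14) give $F\ge\mu H_{s\mu/(bB^2)}-s/M$. As $H_x=\frac{\pi^2}6x+O(x^2)$, we obtain
$$\min_{\Delta_\otimes}F=\frac\kappa b\big(1+O(p^{-3})\big).$$

An error of $\sigma^{1+\delta}$ in $I$ changes $F$ by at most $(s/M)^\delta=O(p^{-15})$, whereas $\kappa/b=\Omega(p^{-10})$. The constants $C$ and $g'(M)$ can be computed to the required accuracy in polynomial time. Rounding $\kappa/F$ therefore recovers $b$. $\blacksquare$

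## 8 Conclusions

The product IDM was introduced for its invariance properties. We have shown that it also makes the upper expected mutual information exactly computable. For $s\le s^*$ and tables without empty lines, it is enough to put the whole prior weight on one explicitly given cell, and neither hypothesis can be removed. For $m$ variables and fixed $s\le7$, the number of observations per category needed to guarantee this is of order $m$. On sparse tables the product IDM can improve on the full IDM already at order $\sigma$. No efficiently computable formula exists for the lower value unless P $=$ NP. We have not determined the best constant in Theorem 7; for $s=1$ it lies between $0.5$ and $1.1$.

## A Properties of the $\psi$ Function

**(A1)** *$\phi$ is positive and decreasing, and $\phi(y)-\phi(1+y)\ge(1+y)^{-2}+(1+y)^{-3}$ for $y\ge0$.*

Differentiating $g(a)=\sum_\ell(\frac a\ell-1+\frac\ell{\ell+a})$ twice gives $\phi(a)=\sum_\ell2\ell/(\ell+a)^3$. Hence $\phi(y)-\phi(1+y)=\sum_\ell2/(\ell+y)^3$. Now apply the trapezoid bound $\sum_{\ell\ge1}f(\ell)\ge\int_1^\infty f+\frac12f(1)$ for convex $f\ge0$.

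**(A2)** *For $a>0$, $1/\phi(a)=a+\varepsilon(a)/a$, where $\varepsilon$ is non-decreasing and $0\le\varepsilon\le\frac16$.*

The series for $\phi$ gives $\phi(a)=\int_0^\infty e^{-az}\chi(z)\,dz$, where
$$\chi(z)=\Big(\frac{z/2}{\sinh(z/2)}\Big)^2=\prod_{\ell\ge1}\Big(1+\frac{z^2}{4\pi^2\ell^2}\Big)^{-2}.$$
This is the characteristic function of a sum $X$ of independent Laplace variables, with $E[X^2]=\sum_\ell(\pi\ell)^{-2}=\frac16$. So $\phi(a)=E[a/(a^2+X^2)]$.

With $Y=1/(a^2+X^2)$, this says $\varepsilon(a)=1/E[Y]-a^2$. That is non-negative, and at most $\frac16$ by Jensen's inequality. Its derivative with respect to $a^2$ is $E[Y^2]/E[Y]^2-1\ge0$.

**(A3)** *$\frac{d}{dx}H_x\ge1/(x+\frac23)$ for $x\ge0$.*

With $z=1+x\ge1$, the trapezoid bound gives $\psi'(z)\ge\frac1z+\frac1{2z^2}\ge\frac1{z-1/3}$.

**(A4)** *$H_x$ is a strictly convex function of $\log x$.*

We have $x\psi'(1+x)=\int_0^\infty e^{-z}\frac{z/x}{e^{z/x}-1}\,dz$, and the integrand is strictly increasing in $x$.

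## References

[BV26] R. Bruno and U. Vaccaro. Wyner's common information and the common entropy are NP-hard to compute. arXiv:2610.15402, 2026.

[CGM07] A. Cano, M. Gómez-Olmedo and S. Moral. Credal nets with probabilities estimated with an extreme imprecise Dirichlet model. *Proc. ISIPTA*, 2007.

[Hut09] M. Hutter. Practical robust estimators for the imprecise Dirichlet model. arXiv:0901.4137, 2009. Shorter version in *Proc. ISIPTA*, 2003.

[Pee03] R. Peeters. The maximum edge biclique problem is NP-complete. *Discrete Applied Mathematics*, 131:651–654, 2003.

[Sha53] L. S. Shapley. A value for $n$-person games. In *Contributions to the Theory of Games II*, 307–317, 1953.

[VDP26] T.-A. Vu, S. Destercke and F. Pichon. Upper entropy for 2-monotone lower probabilities. arXiv:2603.23558, 2026.

[Wal96] P. Walley. Inferences from multinomial data: learning about a bag of marbles. *Journal of the Royal Statistical Society B*, 58:3–57, 1996.

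[WW95] D. H. Wolpert and D. R. Wolf. Estimating functions of probability distributions from a finite set of samples. *Physical Review E*, 52:6841–6854, 1995.

[ZH05] M. Zaffalon and M. Hutter. Robust inference of trees. arXiv:cs/0511087, 2005.
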